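# Max-Min $k$-Partitioning with Few Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-min $k$-partitioning divides a weighted graph on $n$ nodes into $k$ node-subsets, so as to keep as much internal weight as possible after an attacker removes $m$ nodes. The problem is $\Sigma_2^P$-complete when $m$ is part of the input. We ask what happens when failures are few. For non-negative weights, we give a deterministic algorithm that runs in time $k^{O(m^2)}n^{O(km)}$, which is polynomial for every fixed $k$ and $m$. Under the Exponential Time Hypothesis, both exponents are needed, even with weights in $\{0,1\}$: the exponent $km$ cannot be lowered to $o(km)$, and for each fixed $k\ge2$ the exponent $m^2$ cannot be lowered to $o(m^2)$. A single negative link makes the problem NP-complete already for $k=2$ and $m=1$.

## 1 Preliminaries

We use the model of Ismaili [15]. An instance $\langle N,L,w,k,m,\theta\rangle$ consists of:

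- an undirected graph with $n$ nodes $N$, links $L$ and integer weights $w$, where absent links have weight zero;
- a number $k\ge2$ of node-subsets, with $k<n$;
- a number $m$ of failures, which we take to be at least 1;
- an integer threshold $\theta$.

We write $W(S)$ for the weight of the links inside $S$, and $w(S,T)$ for the weight of the links between disjoint sets $S$ and $T$. We view a $k$-partition as a coloring $\pi:N\to[k]$, with node-subsets $S_j=\pi^{-1}(j)$. It is *admissible* if every $S_j$ has at least $m+1$ nodes. A link is *cut* if its ends have different colors.

An *attack* is a set $M$ of at most $m$ nodes. A link *survives* $M$ if it has no end in $M$. Let $\operatorname{cut}(\pi,M)$ be the weight of the surviving cut links. The weight that the defender keeps is

$$W(\pi_{-M})=\sum_{j\in[k]}W(S_j\setminus M)=W(N\setminus M)-\operatorname{cut}(\pi,M).$$

**Definition 1.** We consider two problems.

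1. **Max-Min-$k$-Partition**: does some admissible $\pi$ satisfy $W(\pi_{-M})\ge\theta$ for every attack $M$?
2. **Budgeted-$k$-Partition**: given an integer budget $b(M)$ for each attack, does some admissible $\pi$ satisfy $\operatorname{cut}(\pi,M)\le b(M)$ for every attack $M$?

In either problem, such a $\pi$ is a *solution*. The first problem is the case $b(M)=W(N\setminus M)-\theta$ of the second.

Running times omit a factor polynomial in the bit length of the numbers. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$ [14].

## 2 Complexity of Max-Min-$k$-Partition with Few Failures

The $\Sigma_2^P$-hardness proofs in [15] let $m$ grow with the instance. When $m$ is fixed, a partition can be verified by trying all attacks, so the problem is in NP. The defender must still choose among $k^n$ partitions and meet $\Theta(n^m)$ constraints at once. We show that, for non-negative weights:

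- **(a)** time $k^{O(m^2)}n^{O(km)}$ suffices (Theorem 1);
- **(b)** under ETH, the exponent of $n$ must be $\Omega(km)$ (Theorem 2);
- **(c)** under ETH, for each fixed $k$, time $2^{o(m^2)}n^{O(m)}$ does not suffice (Theorem 3).

For each fixed $k$, the bound $2^{O(m^2)}n^{O(m)}$ is therefore tight under ETH, up to the constants in its exponents. We first show why the sign of the weights matters.

**Observation 1.** *Max-Min-$k$-Partition is NP-complete for $k=2$ and $m=1$, even with polynomially bounded weights and only one negative link.*

*Proof.* We reduce from Minimum Bisection [11]. Take a graph $(V,E)$ with an even number $\nu\ge4$ of vertices, and a bound $0\le c\le|E|$. Give its edges weight 1, and let $\Lambda=|E|+1$. Add nodes $x$ and $y$, each linked to all of $V$ with weight $\Lambda$. Set $w(x,y)=-(2\nu+1)\Lambda$ and $\theta=\Lambda\nu/2+|E|-c$.

If $x$ and $y$ have the same color, the empty attack leaves a negative weight. Otherwise, let $(A,B)$ be the induced partition of $V$, and let $c'$ be the number of edges it cuts. An attack inside $V$ leaves at least $\Lambda(\nu-1)\ge\theta$. The better of the attacks $\{x\}$ and $\{y\}$ leaves $\Lambda\min(|A|,|B|)+|E|-c'$. This is at least $\theta$ exactly when $|A|=|B|$ and $c'\le c$. ∎

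The same proof applies with non-negative weights if $x$ and $y$ are prescribed different colors. An algorithm therefore cannot simply guess a few colors and solve what remains.

Ours starts from the attack of smallest budget and finds the weakly attached pieces of the graph that this attack leaves. One color per piece determines a solution up to $n^{O(km)}$ choices. A linear program predicts these colors. If the prediction is wrong on too many pieces, then a few of those pieces form a solution by themselves.

**Theorem 1.** *For non-negative weights, Budgeted-$k$-Partition, and hence Max-Min-$k$-Partition, can be solved deterministically in time $k^{O(m^2)}n^{O(km)}$. The algorithm returns a solution whenever there is one.*

*Proof.* Reject if $n<k(m+1)$ or if some budget is negative. Add $1/2$ to every budget. This makes the budgets positive and, since weights are integers, preserves the solutions.

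Let $Z$ be an attack of minimum budget, and put

$$\beta=b(Z),\qquad N'=N\setminus Z,\qquad q=(k-1)(m+1),\qquad \lambda=\frac{\beta}{2q}.$$

For $Y\subseteq Z$, let $M_Y$ have minimum budget among the attacks disjoint from $Y$, and let $\sigma(Y)=b(M_Y)$. These attacks can all be found in time $n^{O(m)}$. By definition,

$$\beta\le\sigma(Y)\le\sigma(Y')\ \text{ for }Y\subseteq Y'\subseteq Z,\qquad \sigma(Z\setminus M)\le b(M)\ \text{ for every attack }M.\tag{1}$$

For $T\subseteq N'$, let $\partial(T)=w(T,N'\setminus T)$. A non-empty set $T\subseteq N'$ is *light* if $\partial(T)<\lambda$. A *cluster* is an inclusion-minimal light set. Every light set, including $N'$ itself, contains a cluster. A coloring *splits* a cluster if it uses more than one color on it.

**Claim 1.** *The clusters are pairwise disjoint and can be computed in polynomial time. A solution splits fewer than $4q$ of them.*

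Suppose that distinct clusters $C$ and $C'$ intersect. Then $C\setminus C'$ and $C'\setminus C$ are non-empty proper subsets of clusters, so neither is light. This contradicts the cut inequality
$$\partial(C\setminus C')+\partial(C'\setminus C)\le\partial(C)+\partial(C')<2\lambda.$$

A set $X\subsetneq N'$ contains a light set exactly when, in the graph on $N'$, some $u\in X$ can be separated from $N'\setminus X$ by a cut of weight below $\lambda$. Minimum cut computations decide this. Start with the nodes of $N'$ outside the clusters found so far. If they contain a light set, delete nodes for as long as this stays true. What remains is a new cluster. By disjointness, repeating this finds all clusters.

Finally, let a solution $\pi$ split $C$. Let $C_1$ be the nodes of one color used on $C$, and let $C_2=C\setminus C_1$. Neither set is light, so
$$2w(C_1,C_2)=\partial(C_1)+\partial(C_2)-\partial(C)>\lambda.$$
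Since $\operatorname{cut}(\pi,Z)\le\beta$, fewer than $2\beta/\lambda=4q$ clusters are split. This proves Claim 1.

Fix one node in each cluster and call it a *root*.

**Claim 2.** *Given colors for $Z$ and for the roots, one can list, in time $n^{O(q)}$, a family of colorings that includes every solution with these colors.*

We use the tree-packing theorem of Nash-Williams and Tutte [18, 20], in algorithmic form [10]. Suppose that every cut of a weighted multigraph has weight at least $\lambda>0$. Then one can compute, in polynomial time, a distribution on polynomially many spanning trees in which each link $\ell$ appears with probability at most $2w(\ell)/\lambda$.

If every node of $N'$ is a root, there is nothing to do. Otherwise, merge the roots of the graph on $N'$ into one node, keeping parallel links and dropping loops. A non-empty set without roots contains no cluster, so it is not light. Every cut of the merged graph therefore has weight at least $\lambda$, and the theorem applies.

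Each tree corresponds to a spanning forest of $N'$ with exactly one root per component. For a solution $\pi$, the expected number of cut links in this forest is at most $2\beta/\lambda=4q$. Some forest in the support thus has at most $4q$ cut links. Try every forest, every set of at most $4q$ of its links, and every color for the end of each chosen link that is farther from the root. Propagate colors from the roots along the other links. One of these $n^{O(q)}$ trials produces $\pi$. This proves Claim 2.

It remains to find the colors of the roots. A coloring is *simple* if each of $S_1,\dots,S_{k-1}$ is a union of exactly $m+1$ clusters. There are at most $n^q$ simple colorings. A family $\mathcal D$ of clusters, with union $D$, is *cheap* if

$$w(Z\setminus M,\;D\setminus M)\le3\,b(M)\qquad\text{for every attack }M.\tag{2}$$

For a list $\mathcal Y$ of at most $m$ subsets of $Z$, define

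$$R(\mathcal Y)=\bigcup_{z\in Z}M_{\{z\}}\;\cup\;\bigcup_{Y\in\mathcal Y}M_Y.$$

This set has at most $2m^2$ nodes.

**Claim 3.** *Suppose that no simple coloring is a solution. Then for every cheap family $\mathcal D$ there is a list $\mathcal Y$ of at most $m$ subsets of $Z$ such that fewer than $12(q+m)$ clusters of $\mathcal D$ are disjoint from $R(\mathcal Y)$.*

We discard clusters from $\mathcal D$, and write $D'$ for the union of those that remain. By (2), once the clusters meeting $M_Y$ have been discarded,

$$w(Y,D')\le3\sigma(Y).\tag{3}$$

First discard the clusters that meet $M_{\{z\}}$ for some $z\in Z$. By (3), the potential

$$\Phi=\sum_{z\in Z}\frac{w(\{z\},D')}{\sigma(\{z\})}$$

is now at most $3m$. While some $Y\subseteq Z$ has $w(Y,D')>6\sigma(Y)$, append $Y$ to $\mathcal Y$ and discard the clusters meeting $M_Y$. By (3), this lowers $w(Y,D')$ by more than $3\sigma(Y)$. Since $\sigma(\{z\})\le\sigma(Y)$ for $z\in Y$, it lowers $\Phi$ by more than 3. There are thus at most $m$ such steps. At the end,

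$$w(Y,D')\le6\sigma(Y)\qquad\text{for every }Y\subseteq Z.\tag{4}$$

Let $C_1,\dots,C_t$ be the remaining clusters, and suppose that $t\ge12(q+m)$. Maximize $\sum_i x_i$ over $x\in[0,1]^t$, subject to

$$\sum_{i=1}^t x_i\,w(\{z\},C_i)\le\frac1{12}\,w(\{z\},D')\qquad(z\in Z).$$

The constant vector $1/12$ is feasible, so the optimum is at least $q+m$. There are at most $m$ constraints besides the bounds on the variables, so an optimal vertex has at most $m$ fractional coordinates. Hence at least $q$ of its coordinates equal 1. Take $q$ of the corresponding clusters, and let $T$ be their union. By (4), $w(Y,T)\le\sigma(Y)/2$ for every $Y\subseteq Z$.

Distribute these clusters equally among the first $k-1$ colors, and give color $k$ to all other nodes. The resulting coloring $\pi'$ is simple. It is admissible, because color $k$ contains at least $t-q\ge m+1$ clusters. Every cut link joins a chosen cluster to another node of $N'$ or to $Z$. For every attack $M$, inequalities (1) then give

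$$\operatorname{cut}(\pi',M)\le q\lambda+w(Z\setminus M,T)\le\frac\beta2+\frac{\sigma(Z\setminus M)}2\le b(M).$$

So $\pi'$ is a solution, a contradiction. This proves Claim 3.

*The algorithm.* First test all simple colorings. If none is a solution, run the following steps for every possible sequence of guesses.

1. Guess the colors $\pi(z)$ of the nodes $z\in Z$, and the fewer than $4q$ split clusters. Let $\mathcal C$ be the family of the other clusters.
2. Find numbers $x_{C,j}\ge0$, for $C\in\mathcal C$ and $j\in[k]$, such that $\sum_jx_{C,j}=1$ for every $C$ and
$$\sum_{C\in\mathcal C}\ \sum_{z\in Z\setminus M}\bigl(1-x_{C,\pi(z)}\bigr)\,w(\{z\},C\setminus M)\le b(M)\qquad\text{for every attack }M.\tag{5}$$
Abandon the guess if this linear program is infeasible. Otherwise, let $h(C)$ be a color $j$ that maximizes $x_{C,j}$.
3. Guess a list $\mathcal Y$ of at most $m$ subsets of $Z$, and a family $\mathcal E$ of fewer than $12(q+m)$ clusters.
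4. Guess the root color of every cluster that is split, meets $R(\mathcal Y)$, or belongs to $\mathcal E$. Give the root of each other cluster $C$ the color $h(C)$.
5. List colorings by Claim 2. Test each for admissibility and against all attacks.

*Correctness.* Only tested colorings are returned. Suppose that $\pi$ is a solution and that no simple coloring is one. Make the guesses of Step 1 agree with $\pi$. Each $C\in\mathcal C$ then has a single color $\pi(C)$, and these colors give a 0/1 solution of (5). So Step 2 finds some feasible $x$.

Let $\mathcal D=\{C\in\mathcal C:\pi(C)\ne h(C)\}$. For $C\in\mathcal D$ we have $x_{C,\pi(C)}\le1/2$. Hence, for every $z\in Z$,

$$1\le\mathbf 1[\pi(z)\ne\pi(C)]+2\bigl(1-x_{C,\pi(z)}\bigr).$$

Multiply by $w(\{z\},C\setminus M)$, and sum over $C\in\mathcal D$ and $z\in Z\setminus M$. With $D$ the union of $\mathcal D$, constraint (5) yields

$$w(Z\setminus M,D\setminus M)\le\operatorname{cut}(\pi,M)+2b(M)\le3b(M).$$

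Thus $\mathcal D$ is cheap. By Claim 3, for some guess in Step 3, every cluster of $\mathcal D$ meets $R(\mathcal Y)$ or belongs to $\mathcal E$. Some guess in Step 4 then colors all roots as $\pi$ does, and Step 5 lists $\pi$.

*Running time.* Step 1 has $k^mn^{O(q)}$ guesses, and Step 3 has $2^{O(m^2)}n^{O(q+m)}$. At most $2m^2$ clusters meet $R(\mathcal Y)$, so Step 4 has $k^{2m^2+O(q+m)}$ guesses. Steps 2 and 5 take time $n^{O(q+m)}$. Since $q\le2km$ and $k<n$, the total is $k^{O(m^2)}n^{O(km)}$. ∎

Binary search on $\theta$ gives an optimal partition within the same bound. When $m=O(\log n)$, the bound is simply $n^{O(km)}$. The next result shows that this exponent has the right order in both parameters.

**Theorem 2.** *Under ETH, there is a constant $\gamma>0$ with the following property. For all fixed $k\ge2$ and $m\ge1$ with $km$ sufficiently large, Max-Min-$k$-Partition cannot be solved in time $O(n^{\gamma km})$, even for $w\in\{0,1\}$.*

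*Proof.* Under ETH, there is an $\varepsilon>0$ such that, for every sufficiently large fixed $q$, a $q$-clique in a graph on $\nu$ vertices cannot be detected in time $O(\nu^{\varepsilon q})$. This follows from the standard lower bound argument for Clique [6]; see also [7, Chapter 14].

Let $q=(k-1)(m+1)$, and let $G=(V,E)$ have $\nu>q$ vertices. Put $d=\nu^2+\nu$. Add a clique $K$ on $\kappa=\nu d+2m+2$ new nodes. Link each $v\in V$ to $d-\deg_G(v)\ge\nu^2$ nodes of $K$, called its *private* nodes, using disjoint sets for different $v$. All links have weight 1. Define

$$c_1=\sum_{i=1}^m(\kappa-i+1),\qquad c_2=qd-\binom q2-(k-1)\binom{m+1}2,\qquad\theta=W(N)-c_1-c_2.$$

Nodes of $V$ have degree $d\le\kappa-m$, so no attack touches more than $c_1$ links. Any $m$ nodes of $K$ touch at least $c_1-m$ links, and any $m$ private nodes touch exactly $c_1$.

If $K\subseteq S_k$ and $T=N\setminus S_k$, counting degrees gives

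$$\operatorname{cut}(\pi,\emptyset)=|T|\,d-W(T)-\sum_{j<k}W(S_j).\tag{6}$$

(yes ⇒ yes) Divide a $q$-clique equally among the first $k-1$ colors, and give color $k$ to everything else. By (6), exactly $c_2$ links are cut. Every attack therefore leaves at least $\theta$.

(yes ⇐ yes) Let $\pi$ be a solution. Every set $M$ of $m$ nodes of $K$ satisfies

$$\operatorname{cut}(\pi,M)\le W(N\setminus M)-\theta\le qd+m.\tag{7}$$

If two nodes of $K$ had different colors, a set $M$ avoiding both would leave at least $\kappa-m-1>qd+m$ cut links. So we may assume $K\subseteq S_k$. Admissibility gives $|T|\ge q$.

Choose $M$ among the non-private nodes of $K$. Then (7) gives $|T|\nu^2\le qd+m<(q+1)\nu^2$. Hence $|T|=q$, and each $S_j$ with $j<k$ has exactly $m+1$ nodes.

Now choose $m$ private nodes of some $v\in V\setminus T$. They touch $c_1$ links, none of which is cut, so $\operatorname{cut}(\pi,\emptyset)\le c_2$. By (6), $T$ is a clique.

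The instance has $n=O(\nu^3)$ nodes and is built in time $O(\nu^6)$. Since $km\le2q$, we can take $\gamma=\varepsilon/6$. ∎

The factor $k^{O(m^2)}$ comes from the $O(m^2)$ nodes of $R(\mathcal Y)$. We now show that quadratically many decisions can really matter. The reduction encodes $\Theta(m^2)$ clauses as pairs of $O(m)$ *selector* nodes, and the attacker checks a clause by sparing its pair.

**Theorem 3.** *Fix any $k\ge2$. Under ETH, Max-Min-$k$-Partition cannot be solved in time $2^{o(m^2)}n^{O(m)}$, even for $w\in\{0,1\}$ and $n=O(m^2)$.*

*Proof.* We reduce from Positive 1-in-3-SAT. Given $P$ triples of variables, this problem asks for a set that contains exactly one variable of each triple. We may assume that each triple meets at most $\Delta$ triples, itself included, for an absolute constant $\Delta$. Under ETH this version has no $2^{o(P)}$ algorithm, by sparsification [14], the usual splitting of repeated variables, and Schaefer's linear-size reductions [19]. We assume that $P$ is large, and put $r=\lceil\sqrt P\rceil$.

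*Rows and columns.* Greedily color the triples with $\Delta$ colors so that intersecting triples differ. Divide the color classes into $O(r)$ *rows* of at most $r-1$ triples each.

Say that two distinct triples *clash* if one of them meets some triple in the row of the other. Each triple clashes with at most $2\Delta r$ others. Greedily color the clash graph, and divide its color classes into $O(r)$ *columns* of at most $r-1$ triples each.

The triples of a row are pairwise disjoint, and so are those of a column. Moreover, the row and the column of a triple $c$ have exactly the variables of $c$ in common. Indeed, any other triple of that column that met the row would clash with $c$.

We now add pairwise disjoint triples of fresh variables.

- Pad every row and every column to exactly $r$ triples. Each padding triple belongs to one row or one column only.
- Add an $r\times r$ *block* of triples, forming $r$ new rows and $r$ new columns.
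- Add three further groups $y_2,y_3,y_4$, with $r-1$, $r$ and $r-1$ triples respectively.

The *cells* are the original triples and the block triples. The *selectors* are the rows, the columns and $y_2,y_3,y_4$. Their number is $p=O(r)$. Let $U_z$ be the set of variables of selector $z$, and let $U=\bigcup_zU_z$. We will use the following property.

> $(\ast)$ Given a selector $z$ and at most three other selectors, some triple of $z$ is disjoint from the variables of those others.

For a row or column of the block, this holds because $r\ge4$ and any other selector meets at most one of its triples. Every other selector has a triple that no other selector meets.

Divide the selectors into classes indexed modulo 5. Class $Q_0$ holds the rows, class $Q_1$ holds the columns, and $Q_l=\{y_l\}$ for $l=2,3,4$. Define an auxiliary graph $\Gamma$ on the selectors, with these edges:

- the row and the column of each cell are adjacent;
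- $y_2$ is adjacent to every column, and $y_4$ to every row;
- $y_3$ is adjacent to $y_2$ and $y_4$.

Edges join consecutive classes, so $\Gamma$ has no triangle. It also has no isolated vertex. For every edge $e=zy$ of $\Gamma$, the set $U_e=U_z\cup U_y$ is a disjoint union of $2r-1$ triples. Its size is $g=3(2r-1)$.

*The instance.* All links have weight 1.

- The variables of $U$ are nodes.
- For $i\in\{1,2\}$, each selector $z$ has a copy $z^i$, linked to all of $U_z$. For distinct $z$ and $y$, nodes $z^i$ and $y^i$ are linked unless $zy$ is an edge of $\Gamma$.
- For $i\in\{1,2\}$ and each $l$ modulo 5, a *tie* $\tau_l^i$ is linked to every $z^i$ with $z\in Q_l\cup Q_{l+2}$.
- The variables and the ten ties form the set $I$ of *items*. Each item is linked to its own new node of degree one, its *mate*.
- There are $(k-2)(m+1)$ isolated nodes.

We set

$$m=2(p-2)+g+7,\qquad\theta=|I|-g-6.$$

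For an edge $zy$ of $\Gamma$, exactly four ties are linked to $z^i$ or $y^i$, and each of the four is linked to only one of them. Also, $m=\Theta(r)$ and $n=O(r^2)$.

(yes ⇒ yes) Extend a solution of the formula to a set $A\subseteq U$ with exactly one variable in each triple, fresh triples included. Let $S_1$ contain the selectors and ties with superscript 1, the set $A$, and the mates of these items. Define $S_2$ likewise, with superscript 2 and $U\setminus A$. The isolated nodes fill the other node-subsets. Because of the block, $|S_1|,|S_2|\ge r^2\ge m+1$, so the partition is admissible.

Consider an attack $M$. Let $Y_i$ be the surviving selectors of copy $i$, and put $\delta=|Y_1|+|Y_2|-4$. The attack removes at most $g+7+\delta$ nodes other than selectors. Hence at least $\theta-1-\delta$ mate links survive, and none of them is cut.

Since $\Gamma$ has no triangle, $Y_i$ contains no independent set of size three. It therefore induces at most two components, and at least $|Y_i|-2$ links. Altogether, $W(\pi_{-M})\ge\theta-1$.

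Suppose that equality holds. Then each $Y_i$ induces exactly $|Y_i|-2$ links, and $M$ contains every item of $S_i$ that is linked to $Y_i$. The first condition means that $Y_i$ has exactly two components, both trees. Both are also cliques, as there is no independent set of size three. Hence $|Y_i|\le4$, and $Y_i$ contains copies of the two ends of some edge $e_i$ of $\Gamma$.

These two selectors are linked to four ties and to $|U_{e_i}\cap S_i|$ variables of $S_i$. Every triple meets both $S_1$ and $S_2$. So by $(\ast)$, each further selector of $Y_i$ contributes a new variable of $S_i$. The number of items in $M$ is therefore at least

$$(2r-1)+2(2r-1)+8+\delta=g+8+\delta.$$

This exceeds $g+7+\delta$, a contradiction. Every attack thus leaves at least $\theta$.

(yes ⇐ yes) Let $\pi$ be a solution. For an edge $e$ of $\Gamma$, let $I_e$ be the $g+8$ items linked to the four copies of its ends. For $u\in I_e$, consider the attack that removes all other selector copies and all of $I_e\setminus\{u\}$. It has exactly $m$ nodes. The only surviving links are $\theta-1$ mate links and the links from $u$ to the four spared selectors.

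If $u$ is a tie, exactly $\theta$ links survive, so none of them is cut. Letting $e$ and $u$ vary, we find that no link incident to a tie is cut. Nor is the mate link of any variable, since every variable lies outside some $U_e$. The ties connect $Q_l$ to $Q_{l+2}$ for all $l$, so each copy of the selectors has a single color, shared by its ties.

If $u$ is a variable, at least one of its links to a selector must be uncut. It follows that every non-isolated node has the color of copy 1 or of copy 2.

The isolated nodes alone can fill at most $k-2$ node-subsets. The two copies must therefore have different colors, say 1 and 2, and the other node-subsets use all the isolated nodes. As $m+1>p+10$, both $S_1$ and $S_2$ contain a variable. So $A=U\cap S_1$ is neither empty nor all of $U$.

We show that $|A\cap U_e|$ does not depend on $e$. Suppose that $|A\cap U_e|<|A\cap U_{e'}|$. Remove all selector copies except the ends of $e$ in copy 1 and the ends of $e'$ in copy 2. Remove also the eight ties linked to these four nodes, together with $U_e\cap A$ and $U_{e'}\setminus A$. This takes at most $g+7$ items, and we remove further items until there are exactly $g+7$. The only uncut links that survive are $\theta-1$ mate links, a contradiction.

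Let $a$ be the common value of $|A\cap U_e|$. The edges at $y_4$ show that all rows contain the same number $a_0$ of variables of $A$. The edges at $y_2$ show that all columns contain the same number $a_1$. Every cell therefore contains exactly $t=a_0+a_1-a$ variables of $A$.

The block gives $a_0=a_1=rt$, so $a=(2r-1)t$. The sets $U_e$ cover $U$, so $t=0$ would force $A=\emptyset$, and $t=3$ would force $A=U$. Hence $t\in\{1,2\}$, and either $A$ or its complement solves the formula.

Finally, $m=\Theta(\sqrt P)$ and $n=O(P)$. An algorithm running in time $2^{o(m^2)}n^{O(m)}$ would therefore solve the formula in time $2^{o(P)}$. ∎

Theorem 3 concerns fixed $k$. We leave open whether the factor $k^{O(m^2)}$ can be lowered to $2^{O(m^2)}$ when $k$ grows.

## 3 Related Work

Ismaili [15] proved that Max-Min-$k$-Partition is $\Sigma_2^P$-complete for $k=2$ with arbitrary weights, and for $k=3$ with non-negative weights. Ismaili, Hazon, Watanabe, Yokoo and Kraus [16] also proposed an iterated best response algorithm and evaluated it experimentally. We know of no earlier polynomial-time algorithm for non-negative weights, even for $k=2$ and $m=1$.

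Without failures, the problem is minimum $k$-cut, which Goldschmidt and Hochbaum [12] solved in polynomial time for fixed $k$. Constant lower bounds on the sizes of the node-subsets keep it polynomial, as shown by Guiñez and Queyranne and extended to all hypergraphs by Beideman, Chandrasekaran and Xu [4]. These results have a single cut objective. Theorem 1 handles one objective for every attack.

A global minimum cut under a constant number of weight scenarios can be found in polynomial time. The problem becomes strongly NP-hard when the number of scenarios is unbounded, or when two terminals must be separated [2, 3]. Observation 1 is a version of the latter hardness result. The algorithms for $t$ scenarios have an exponent that grows with $t$ [3, 4], so they do not apply directly to our $\Theta(n^m)$ attacks. Theorem 1 shows that the scenarios created by a fixed number of node failures are tractable, whatever their budgets. Censor-Hillel, Marelly, Schwartz and Tonoyan [5] study the same kind of attacker for Max-Cut, and give approximation algorithms for a constant number of failures.

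Several of our tools are borrowed. Minimal light sets are the minimal deficient sets of source location [21]. Enumerating cuts through a tree packing is due to Karger [17], and Thorup [22] applied it to $k$-cuts. Rounding a vertex of a linear program with few constraints is standard. Theorem 2 adapts the degree-padding reduction from Clique to $k$-cut of Downey et al. [9]. The rows and columns of Theorem 3 follow the use of harmonious colorings in ETH lower bounds [1, 8]. For $m=0$, much sharper exponents are known [13], and we have not optimized ours.

## References

[1] A. Agrawal, D. Lokshtanov, S. Saurabh, M. Zehavi. Split contraction: the untold story. STACS 2017.

[2] H. Aissi, C. Bazgan, D. Vanderpooten. Complexity of the min-max (regret) versions of min cut problems. *Discrete Optimization*, 2008.

[3] A. Armon, U. Zwick. Multicriteria global minimum cuts. *Algorithmica*, 2006.

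[4] C. Beideman, K. Chandrasekaran, C. Xu. Multicriteria cuts and size-constrained $k$-cuts in hypergraphs. arXiv:2006.11589.

[5] K. Censor-Hillel, N. Marelly, R. Schwartz, T. Tonoyan. Fault tolerant Max-Cut. arXiv:2105.01138.

[6] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.

[7] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[8] M. Cygan et al. Tight lower bounds on graph embedding problems. *JACM*, 2017.

[9] R. Downey, V. Estivill-Castro, M. Fellows, E. Prieto, F. Rosamond. Cutting up is hard to do. *ENTCS*, 2003.

[10] H. Gabow, K. Manu. Packing algorithms for arborescences (and spanning trees) in capacitated graphs. *Mathematical Programming*, 1998.

[11] M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *TCS*, 1976.

[12] O. Goldschmidt, D. Hochbaum. A polynomial algorithm for the $k$-cut problem for fixed $k$. *Mathematics of Operations Research*, 1994.

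[13] A. Gupta, D. Harris, E. Lee, J. Li. Optimal bounds for the $k$-cut problem. *JACM*, 2022.

[14] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[15] A. Ismaili. The complexity of max-min $k$-partitioning. arXiv:1902.06812.

[16] A. Ismaili, N. Hazon, E. Watanabe, M. Yokoo, S. Kraus. Complexity and approximations in robust coalition formation via max-min $k$-partitioning. AAMAS 2019.

[17] D. Karger. Minimum cuts in near-linear time. *JACM*, 2000.

[18] C. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 1961.

[19] T. Schaefer. The complexity of satisfiability problems. STOC 1978.

[20] W. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 1961.

[21] K. Arata, S. Iwata, K. Makino, S. Fujishige. Locating sources to meet flow demands in undirected networks. *J. Algorithms*, 2002.

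[22] M. Thorup. Minimum $k$-way cuts via deterministic greedy tree packing. STOC 2008.
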